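# SETS OF UNIQUENESS FOR THE ISING MODEL: A DIRECT PROOF OF $u(k,2)=k+1$ FOR $k\ge3$, AND THE VALUE OF $u(k,q)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u(k,q)$ be the least size of a subset of the $k$-dimensional discrete cube on which no nonzero non-negative function of degree at most $q$ vanishes. Skalski and Stroiński conjectured, and Korea Superintelligence Labs proved, that $u(k,2)=k+1$ for $k\ge3$. We give a proof of a few lines that needs no auxiliary lemma. The lower bound is the known one: square the equation of a hyperplane. For the upper bound we write a quadratic in $0/1$ coordinates and read off its coefficients, which replaces both the dual certificate and the subcube decomposition of the earlier proofs. A second short argument shows that, for $0\le q<k$, the number $u(k,q)$ equals $\sum_{i\le m}\binom ki$ if $q=2m$ and $2\sum_{i\le m}\binom{k-1}i$ if $q=2m+1$. This contains the known estimate $u(k,q)=\Theta(k^{\lfloor q/2\rfloor})$ for fixed $q$ and closes the factor of two between the earlier bounds.

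## 1. Introduction

**The setting.** Let $B_q^k$ be the space of real functions on $\mathcal X=\{-1,+1\}^k$ spanned by the Walsh functions $\prod_{j\in L}x_j$ with $|L|\le q$, and let $(B_q^k)_+$ consist of the non-negative functions in it. Call $U\subseteq\mathcal X$ a *set of uniqueness* for $(B_q^k)_+$ if every $\varphi\in(B_q^k)_+$ that vanishes on $U$ vanishes on all of $\mathcal X$. Write $u(k,q)$ for the minimum size of such a set.

The notion comes from statistics. By Bogdan, Bosy and Skalski [3, Theorem 2.2], a sample has a maximum likelihood estimator in the exponential family of $B_q^k$ exactly when its support is a set of uniqueness for $(B_q^k)_+$. The case $q=2$ is the Ising model on the complete graph.

**Earlier work.** Skalski and Stroiński [2] proved $u(k,2)\le k+1$ for $k\ge3$ and conjectured equality. They also proved $u(k,3)\le2k$ for $k\ge4$, and $u(k,q)\le2\sum_{i\le\lfloor q/2\rfloor}\binom ki$ for $q<k$. The value $u(4,2)=5$ appears earlier in Johnson and Sullivant [4, Example 3.11], where the quantity is called the weak maximum likelihood threshold.

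The conjecture is the main theorem of Korea Superintelligence Labs [1]. That paper also proves $u(k,q)\ge\sum_{i\le\lfloor q/2\rfloor}\binom ki$, and obtains the order of $u(k,q)$ for fixed $q$ by quoting the upper bound of [2]. It leaves the exact value open for $3\le q\le k-2$.

**What is proved here.**

- *The main theorem of* [1] (Theorem 4.2): $u(k,2)=k+1$ for every $k\ge3$. The whole proof consists of the change of coordinates that opens Section 2, Theorem 3.1 and Proposition 4.1.
- *The exact value of $u(k,q)$ for $0\le q<k$* (Theorem 5.2), and with it the order for fixed $q$ (Corollary 5.3). The main theorem does not depend on this part.

No proof below relies on a result of [1] or [2].

**What is simpler, and what is borrowed.** Most of the work in the known proof of $u(k,2)=k+1$ goes into the upper bound, for which there are two earlier arguments.

- In [2, Lemmas 2.2–2.4] the function is expanded in the indicators of the $4\binom k2$ subcubes of codimension two. Two counting lemmas then express its sums over the levels, and over the whole cube, through three aggregated coefficients.
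- In [1, Lemmas 2.1, 2.2 and Proposition 4.1] a signed weight on all $2^k$ points is exhibited. Character sums show, degree by degree, that it annihilates $B_2^k$, and a duality criterion finishes the proof.

Both arguments aim at a sum of the *values* of the function over the whole cube. We show instead that its *coefficients* vanish. This takes only substitution, with no weight to find and no character sums or subcube counts. The set of $k+1$ points is the one found in [2]. That proof is the nearer relative of ours, since it too plays two vanishing levels against two non-negative ones.

The lower bound by squaring is the argument of [1], where it is traced to Rao's bound for orthogonal arrays [5] and to cubature. We claim nothing for it, and only dispense with the Walsh calculus. The halving step in odd degree is also standard for orthogonal arrays; compare [2, Lemma 3.2].

In Section 5, summing over levels is the method of [2], and the fact that level averages form a polynomial is the symmetrization of Minsky and Papert [6]. The alternating signs used there are classical, and are familiar from cyclic polytopes [7]. What we add is the observation that every second level can be omitted, and that the remaining levels meet the lower bound exactly.

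**Limits.** We do not classify the sets of uniqueness of minimum size. Unlike those of [1], our proofs have not been machine-checked. They involve no computer calculation.

## 2. Preliminaries

Throughout, $k\ge1$. Since $x_j^2=1$ on $\{-1,+1\}^k$, the space $B_q^k$ consists of all functions given by polynomials of degree at most $q$. The substitution $x_j\mapsto(1+x_j)/2$ preserves degree, so **from now on $\mathcal X=\{0,1\}^k$**. Here $x_j^2=x_j$, so $B_q^k$ is spanned by the monomials $x_L=\prod_{j\in L}x_j$ with $|L|\le q$. We write $e_1,\dots,e_k$ for the unit vectors and $\mathbf 1$ for their sum.

For general $q$ we also use $\dim B_q^k=\sum_{i\le q}\binom ki$. Indeed the $x_L$ are linearly independent: in a nontrivial combination, choose an inclusion-minimal $L$ with nonzero coefficient, and evaluation at $\sum_{j\in L}e_j$ returns that coefficient.

The *level* $W_t$ is the set of the $\binom kt$ points with exactly $t$ ones, and $W_D=\bigcup_{t\in D}W_t$.

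## 3. The lower bound

**Theorem 3.1.** *For every $k\ge1$, $u(k,2)\ge k+1$.*

*Proof.* A set $U$ of at most $k$ points of $\mathbb R^k$ lies in an affine hyperplane $\{\ell=0\}$, whereas the cube lies in none. So $\ell^2$ is a non-negative quadratic that vanishes on $U$ but not on all of $\mathcal X$. □

The version for higher degree is needed only in Section 5. Its first inequality is [1, Theorem 3.1].

**Theorem 3.2.** *For $k\ge1$ and $m\ge0$,*

$$u(k,2m)\ \ge\ \sum_{i=0}^m\binom ki,\qquad u(k,2m+1)\ \ge\ 2\sum_{i=0}^m\binom{k-1}i .$$

*Proof.* If $|U|<\dim B_m^k$, some nonzero $\ell\in B_m^k$ vanishes on $U$, and so does the nonzero function $\ell^2\in(B_{2m}^k)_+$.

If $|U|<2\dim B_m^{k-1}$, one of the half-cubes $\{x_k=1\}$, $\{x_k=0\}$ contains fewer than $\dim B_m^{k-1}$ points of $U$. Let $h$ be its indicator, which is $x_k$ or $1-x_k$. Choose a nonzero $\ell(x_1,\dots,x_{k-1})\in B_m^{k-1}$ vanishing at those points. Then $h\ell^2\in(B_{2m+1}^k)_+$ is nonzero and vanishes on $U$. □

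## 4. The upper bound and the main theorem

**Proposition 4.1.** *For $k\ge3$, the set $\{e_1,\dots,e_k,\mathbf 1\}$ is a set of uniqueness for $(B_2^k)_+$.*

*Proof.* Let $\varphi=a+\sum_ib_ix_i+\sum_{i<j}c_{ij}x_ix_j$ be non-negative on $\mathcal X$ and zero on this set. Its values at $0$, $e_i$ and $e_i+e_j$ give, in turn,

$$a\ge0,\qquad b_i=-a,\qquad c_{ij}\ge a .$$

Now $\varphi(\mathbf 1)=0$ gives

$$(k-1)\,a\ =\ \sum_{i<j}c_{ij}\ \ge\ \binom k2a .$$

Since $\binom k2>k-1$, this forces $a=0$. Then every $b_i$ is zero, and the $c_{ij}$ are non-negative with sum zero. Hence $\varphi=0$. □

**Theorem 4.2.** *For every $k\ge3$, $u(k,2)=k+1$.*

*Proof.* Combine Theorem 3.1 and Proposition 4.1. □

## 5. The value and the order of $u(k,q)$

Proposition 4.1 looks at the four levels $0,1,2,k$ and assumes that $\varphi$ vanishes on every second one. The same pattern works in any degree.

**Proposition 5.1.** *Let $0\le t_0<t_1<\dots<t_{q+1}\le k$ be integers, and let $D$ be either $\{t_0,t_2,\dots\}$ or $\{t_1,t_3,\dots\}$. Then $W_D$ is a set of uniqueness for $(B_q^k)_+$.*

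*Proof.* Let $\varphi\in(B_q^k)_+$ vanish on $W_D$. On $W_t$, the $\binom ks$ monomials $x_L$ with $|L|=s$ add up to $\binom ts$, so by symmetry each has average $\binom ts/\binom ks$. Hence there is a polynomial $p$ of degree at most $q$ such that $p(t)$ is the average of $\varphi$ over $W_t$ for $t=0,\dots,k$.

Comparing coefficients of $t^{q+1}$ in Lagrange's interpolation formula for $p$ at $t_0,\dots,t_{q+1}$ gives

$$\sum_{i=0}^{q+1}\frac{p(t_i)}{\prod_{j\ne i}(t_i-t_j)}\ =\ 0 .$$

The denominators alternate in sign. The numerators are non-negative, and every second one is zero. So no two terms have opposite signs, and all terms vanish. Thus $p$ has $q+2$ roots and is zero. The non-negative function $\varphi$ therefore has average zero on every level, and $\varphi=0$. □

**Theorem 5.2.** *Let $0\le q<k$ and $m=\lfloor q/2\rfloor$. Then*

$$u(k,q)=\begin{cases}\displaystyle\sum_{i=0}^m\binom ki&\text{if }q=2m,\\[3ex]\displaystyle2\sum_{i=0}^m\binom{k-1}i&\text{if }q=2m+1.\end{cases}$$

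*Proof.* Theorem 3.2 gives the lower bounds. For the upper bounds put $n=q-1-m$ and consider the $q+2$ integers

$$0,\,1,\,\dots,\,m+1,\qquad k-n,\,\dots,\,k,$$

the second block being empty when $q=0$. They lie in $[0,k]$ and increase strictly, because $q<k$. Let $D$ consist of every second entry of this list, chosen so as to include $m$. Thus $D$ contains $m,m-2,\dots$ from the first block and $k-n,k-n+2,\dots$ from the second. By Proposition 5.1,

$$u(k,q)\ \le\ |W_D|\ =\ \left[\binom km+\binom k{m-2}+\cdots\right]+\left[\binom kn+\binom k{n-2}+\cdots\right],$$

where terms with negative lower index are zero. If $q=2m$, then $n=m-1$ and the total is $\sum_{i\le m}\binom ki$. If $q=2m+1$, then $n=m$ and each bracket equals $\sum_{i\le m}\binom{k-1}i$ by Pascal's rule. □

**Corollary 5.3.** *For fixed $q\ge0$, $u(k,q)=\Theta(k^{\lfloor q/2\rfloor})$ as $k\to\infty$.*

*Proof.* For $k>q$, Theorem 5.2 expresses $u(k,q)$ as a polynomial in $k$ of degree $m=\lfloor q/2\rfloor$, with leading coefficient $1/m!$ or $2/m!$. □

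## 6. The remaining values, controls, and a correction

The range $q\ge k$ is known [1, 2]. We include it to complete the list of values.

**Proposition 6.1.** *If $q\ge k$, then $u(k,q)=2^k$.*

*Proof.* The indicator of a point is a product of $k$ factors $x_j$ or $1-x_j$, so it belongs to $(B_q^k)_+$. A set of uniqueness can therefore omit no point. □

In particular $u(2,2)=4$, so Theorem 4.2 does not extend to $k=2$, as [1] observes. The step of Proposition 4.1 that fails there is $\binom k2>k-1$.

*Remark 6.2.* For $k>q$, the first sets produced by Theorem 5.2 are as follows.

| $q$ | levels considered | $D$ | $u(k,q)$ |
|---|---|---|---|
| $0$ | $0,1$ | $\{0\}$ | $1$ |
| $1$ | $0,1,k$ | $\{0,k\}$ | $2$ |
| $2$ | $0,1,2,k$ | $\{1,k\}$ | $k+1$ |
| $3$ | $0,1,2,k-1,k$ | $\{1,k-1\}$ | $2k$ |
| $4$ | $0,1,2,3,k-1,k$ | $\{0,2,k-1\}$ | $1+k+\binom k2$ |

For $q=1,2,3$ these are the sets used in [2]. For $q=k-1$ the construction gives a parity class, in agreement with the known value $2^{k-1}$. The last two rows settle the cases singled out as open in [1, Remarks 6.4 and 3.5].

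*Remark 6.3.* The text accompanying [2, Theorem 3.6], repeated in [1] after Corollary 3.4, says that the union of two antipodal Hamming balls of radius $\lfloor q/2\rfloor$ is a set of uniqueness for the whole linear space $B_q^k$. This is false in general: for $q=2$ and $k=4$ the set has $10$ points, while $\dim B_2^4=11$. The statement for the cone, which is all that the bounds in those papers require, is correct. For $q<k$ that union contains the set $W_D$ of Theorem 5.2.
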